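# Approximability of optimal start times with general time windows and non-convex traveling time costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given the route of a vehicle, the optimal start time problem asks for start times of services that minimize the sum of non-negative piecewise linear time window costs and traveling time costs. It is known to be NP-hard, and to be solvable in polynomial time if the traveling time costs are convex. We determine how well it can be approximated when the time window costs are arbitrary and an arc of length $d$ has cost $d\varphi(t/d)$, where $\varphi$ belongs to a fixed finite set of curves. There are four cases, which can be read off from the isolated zeros and the two-sided jumps of the curves. The first admits a fully polynomial time approximation scheme (FPTAS). The second and third admit schemes with running times $2^{O(1/\varepsilon)}L^{O(1)}$ and $L^{O(1/\varepsilon)}$ for input length $L$, and these dependences on $\varepsilon$ are optimal under the exponential time hypothesis. In the fourth, no finite ratio is attainable in polynomial time unless P = NP. The FPTAS also applies to arbitrary unimodal traveling time costs.

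*Keywords:* Approximation scheme; Dynamic programming; Flexible traveling time; General time windows; Vehicle routing problem

## 1. Introduction

The *optimal start time problem* (OSTP) is the problem of timing the services along a fixed route of a vehicle. Each customer has a *time window cost*, which depends on the start time of its service. Each arc has a *traveling time cost*, which depends on the difference between two consecutive start times. Local search for vehicle routing meets this problem whenever it evaluates a route. Ibaraki et al. [9] studied general time window costs, and Hashimoto, Ibaraki, Imahori and Yagiura [6] added traveling time costs. The latter authors proved that OSTP is NP-hard, and gave a pseudo-polynomial time algorithm for integer input and a polynomial time algorithm for convex traveling time costs. See Vidal et al. [18] for a survey of timing problems.

Non-convex traveling time costs arise from tolls, from discrete modes of travel, and from charges for waiting. For such costs, it is natural to ask whether the pseudo-polynomial time algorithm can be turned into an approximation scheme. Rounding the time axis does not work directly, because the cost functions may jump, and an arbitrarily small shift can make a schedule infeasible.

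The closest results we know concern single-item lot sizing, in which cumulative production plays the role of time. Shaw and Wagelmans [16] gave a pseudo-polynomial time algorithm for general holding costs. Polynomial time algorithms are known if the production costs share a fixed number of breakpoints [12], or if the production bounds have bounded additive dimension [13]. Fully polynomial time approximation schemes (FPTAS) are known under monotonicity assumptions on the costs [2,7], and a general framework covers monotone or convex dynamic programs [5]. In OSTP, both kinds of cost may have many local minima.

In this paper, we answer the question for the model in which the cost per unit length of an arc is a function $\varphi$ of its *pace*, the time spent per unit length. This model is standard in speed optimization, where $\varphi$ is convex [8]. We allow any fixed finite set of non-negative piecewise linear curves, together with arbitrary non-negative piecewise linear time window costs, and show that there are four levels of approximability. The number of local minima of the curves does not affect the level. For example, a curve that is continuous on its interval of feasible paces admits an FPTAS if it has at most one isolated zero, and admits no approximation otherwise unless P = NP. Two intermediate levels appear for discontinuous curves, and for both we give upper and conditional lower bounds with matching dependence on $\varepsilon$. None of our algorithms relaxes a time window or a bound on a traveling time.

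We first prove the lower bounds by a single reduction. We then give a dynamic programming algorithm over unions of intervals, which is shared by all the schemes. It rounds costs as in [10] and [2], and for unimodal costs our argument is close in spirit to [2]. For other costs, we replace the traveling times of an optimal schedule by intervals whose sums all meet a small explicit set. That wide intervals can make subset sum problems easy was observed in [3], and our rule for choosing the intervals to widen resembles the shifting technique [1].

## 2. Problem

A *cost function* is a non-negative, lower semicontinuous, piecewise linear function from $\mathbb R$ to $\mathbb R\cup\{+\infty\}$ that is $+\infty$ for negative arguments and is finite somewhere. It is given explicitly by rational data. Let the vehicle visit $1,2,\ldots,n$ in this order, where $n$ is the return to the depot, and let arc $h$ lead from $h-1$ to $h$. Given cost functions $p_h$ and $q_h$, OSTP is formulated as follows:

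$$
\text{minimize}\quad \sum_{h=1}^n p_h(s_h)+\sum_{h=1}^n q_h(s_h-s_{h-1})\qquad\text{subject to}\quad s_0=0. \tag{1}
$$

We call $\boldsymbol s=(s_0,\ldots,s_n)$ a *schedule*. We denote the optimal value by OPT and the length of the input by $L$. An *approximation scheme* receives $\varepsilon\in(0,1]$ and, if $\mathrm{OPT}<+\infty$, returns a schedule of cost at most $(1+\varepsilon)\mathrm{OPT}$. We assume that $1/\varepsilon$ is an integer.

Every cost function is the minimum of finitely many affine functions restricted to closed intervals, which may be single points. Hence OPT is the minimum of finitely many linear programs of polynomial size. It is attained if finite, and standard bounds [15] give a polynomial $\pi$ such that

$$
\mathrm{OPT}\in\{0,+\infty\}\cup[2^{-\pi(L)},2^{\pi(L)}]. \tag{2}
$$

A cost function is *unimodal* if all its sublevel sets are intervals. Examples are convex functions and functions that are non-increasing on $[0,+\infty)$, the latter describing arcs on which waiting is free.

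Let $\mathcal F$ be a fixed finite set of cost functions, called *curves*. We denote by $\mathrm{OSTP}(\mathcal F)$ the problem (1) in which the $p_h$ are arbitrary and

$$
q_h(t)=d_h\,\varphi_h(t/d_h),\qquad \varphi_h\in\mathcal F,\quad d_h>0. \tag{3}
$$

Here $d_h$ is the length of arc $h$, and $t/d_h$ is its pace.

A point $x$ is a *needle* of $\varphi$ if $\varphi(x)$ is finite and smaller than both one-sided limits of $\varphi$ at $x$. A needle is *rigid* if both limits are $+\infty$. An *isolated zero* is an isolated point of $\{x\mid\varphi(x)=0\}$. A needle with value $0$ is called a *zero needle*, and is in particular an isolated zero.

A curve has *type 4* if it has two rigid needles or two isolated zeros. Any other curve has

- *type 1* if it has at most one needle;
- *type 2* if it has at least two needles and no zero needle;
- *type 3* if it has at least two needles, one of which is a zero needle.

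The type of $\mathcal F$ is the largest type of its members. For example, let $\varphi$ equal $2$ on $(1,2)$ and $+\infty$ outside $[1,2]$. Its type is 1, 2, 3 or 4 if $(\varphi(1),\varphi(2))$ is $(0,2)$, $(1,1)$, $(0,1)$ or $(0,0)$, respectively.

Our result is summarized below, where ETH is the exponential time hypothesis [11] and the hidden constants depend on $\mathcal F$.

**Theorem 2.1.** *The approximability of $\mathrm{OSTP}(\mathcal F)$ is as follows.*

| Type of $\mathcal F$ | Time of an approximation scheme | Lower bound |
|---|---|---|
| 1 | $(L/\varepsilon)^{O(1)}$ | |
| 2 | $2^{O(1/\varepsilon)}L^{O(1)}$ | No FPTAS unless P = NP; no scheme with time $2^{o(1/\varepsilon)}L^{O(1)}$ under ETH |
| 3 | $L^{O(1/\varepsilon)}$ | No FPTAS unless P = NP; no scheme with time $f(\varepsilon)L^{o(1/\varepsilon)}$, for any $f$, under ETH |
| 4 | | No finite ratio in polynomial time unless P = NP |

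This follows from Theorems 3.1, 4.1 and 4.2. A curve that is continuous on its interval of finite values has at most one needle, so it has type 1 or type 4 according to its number of isolated zeros.

## 3. Hardness of approximation

In this section, we prove the lower bounds. They use a single curve, and time window costs that are $0$ on at most two time slots and $+\infty$ elsewhere.

### 3.1. The reduction

An instance of the *list sum problem* consists of $k$ lists $(w_{b,1},\ldots,w_{b,m})$, $b=1,\ldots,k$, of non-negative integers, where $m\ge2$, and a target $W$. It asks whether one entry can be chosen from each list so that the sum is $W$. Let $S$ be the sum of all entries, and assume $0\le W\le S$. The subset sum problem, which is NP-complete [4], is the special case with lists $(0,w_b)$.

Fix distinct rationals $u,v\ge0$ and a rational $\rho$ with $0<\rho<|u-v|/2$. Let $E=(u+v)S$, and let $D$ be a positive integer with $D\ge2E/\rho$.

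We construct a route of $n=km$ arcs, divided into $k$ *blocks* of $m$ arcs. Arc $h=(b-1)m+i$, $1\le i\le m$, belongs to block $b$ and has length $d_h=D+w_{b,i}$. Define the slots

$$
Z(h,e)=D\bigl((h-e)u+ev\bigr)+[0,E].
$$

The window of customer $h=(b-1)m+i$ is $Z(h,b-1)\cup Z(h,b)$ if $i<m$, and $Z(h,b)$ if $i=m$. The two slots are disjoint because $D|u-v|>E$. Finally, we shrink the window of $n$ to the single point

$$
D\bigl((n-k)u+kv\bigr)+uS+(v-u)W, \tag{4}
$$

which lies in $Z(n,k)$. Let $p_h$ be $0$ on the window of $h$ and $+\infty$ elsewhere.

For a schedule that satisfies all windows, define $e_h$ by $s_h\in Z(h,e_h)$, with $e_0=0$. Then $e_h-e_{h-1}\in\{-1,0,1\}$. We call arc $h$ *rising* if this difference is $1$, and *level* if it is $0$.

**Lemma 3.1.** (a) *If the list sum instance has a solution, some schedule satisfies all windows, has pace $v$ on one arc of each block, and has pace $u$ on all other arcs.*

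(b) *In every schedule that satisfies all windows, each block has a rising arc, rising arcs have pace within $\rho$ of $v$, and level arcs have pace within $\rho$ of $u$. If the list sum instance has no solution, one of the following also holds:*

1. *$m\ge3$ and some block has at least two rising arcs;*
2. *each block has one rising arc and $m-1$ level arcs, and either some rising arc has pace different from $v$ or some level arc has pace different from $u$.*

**Proof.** Choose one arc in each block, and use pace $v$ on the chosen arcs and $u$ on the others. If $e$ of the first $h$ arcs are chosen, then $s_h\in Z(h,e)$. Moreover, $s_n$ equals (4) if and only if the chosen entries sum to $W$. This proves (a).

In (b), the traveling time $t$ of a rising arc $h$ satisfies $|t-Dv|\le E$. Hence $|t-d_hv|\le2E$ and $|t/d_h-v|\le\rho$. Level arcs are treated in the same way.

Within block $b$, the value $e_h$ changes from $b-1$ to $b$, so the block has one more difference equal to $1$ than differences equal to $-1$. It therefore has either one rising arc and $m-1$ level arcs, or at least two rising arcs and $m\ge3$. If the former holds in every block and all paces are exact, then the rising arcs give a solution by the first paragraph. □

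### 3.2. Lower bounds

We use the following consequence of ETH, obtained from the sparsification lemma [11] and the textbook reduction from 3-SAT: there is $\delta>0$ such that subset sum with $r$ items of $O(r)$ bits cannot be solved in $O(2^{\delta r})$ time.

**Theorem 3.1.** *The lower bounds of Theorem 2.1 hold.*

**Proof.** Let $\varphi\in\mathcal F$ have the largest type, and use it on every arc.

*Type 4.* Let $u$ and $v$ be two isolated zeros. Choose $\rho$ so that $\varphi$ is positive at all other points within $\rho$ of them, and apply Lemma 3.1 to subset sum, with $m=2$. Then $\mathrm{OPT}=0$ if and only if the instance has a solution. If $u$ and $v$ are instead rigid needles, the same argument shows that $\mathrm{OPT}<+\infty$ if and only if it has a solution. In both cases, an algorithm with any finite ratio decides subset sum.

*Types 2 and 3.* Take two needles with $\varphi(u)\le\varphi(v)$, where $u$ is the zero needle for type 3. Then $\varphi(v)>0$. Choose $\rho$ and $0<g\le\varphi(v)$ such that

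$$
\varphi(x)\ge\varphi(z)+g\qquad\text{for } z\in\{u,v\},\quad 0<|x-z|\le\rho.
$$

Take $D\ge2\varphi(v)S/g$ as well. Assume that $m=2$ or $\varphi(u)=0$, so that

$$
a:=\varphi(u)+\varphi(v)=(m-1)\varphi(u)+\varphi(v).
$$

If the list sum instance has a solution, Lemma 3.1(a) gives

$$
\mathrm{OPT}\le kaD+\varphi(v)S\le D(ka+g/2).
$$

If it has none, then $\mathrm{OPT}\ge D(ka+g)$. Indeed, in case 1 of Lemma 3.1(b) we have $a=\varphi(v)$, and there are at least $k+1$ rising arcs, each costing at least $D\varphi(v)$. In case 2, each rising arc costs at least $D\varphi(v)$, each level arc costs at least $D\varphi(u)$, and one arc costs at least $Dg$ more.

Thus an approximation scheme with $\varepsilon=1/(ck)$ decides the instance, where $c$ is a fixed integer greater than $(2a+g)/g$.

For subset sum with $r$ items, take $m=2$ and $k=r$. An FPTAS would solve it in polynomial time, and a scheme with time $2^{o(1/\varepsilon)}L^{O(1)}$ would solve it in $2^{o(r)}$ time.

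For type 3, $m$ is unrestricted. As in [14], fix $k$, divide the items into $k$ groups of $\lceil r/k\rceil$ items (adding zeros if necessary), and let list $b$ contain all subset sums of group $b$. Then $L=2^{r/k}r^{O(1)}$. A scheme with time $f(\varepsilon)L^{o(1/\varepsilon)}$ would solve subset sum in $O(2^{\delta r})$ time for a sufficiently large fixed $k$, contradicting ETH. □

## 4. Approximation schemes

In Section 4.1, we give the dynamic programming algorithm. In Section 4.2, we prepare the intervals used in its analysis. We obtain the FPTAS in Section 4.3, and treat curves with several needles in Section 4.4.

Throughout this section, a *range* is a set of consecutive arcs, and $(j,h]=\{j+1,\ldots,h\}$. Sums of sets are Minkowski sums.

### 4.1. Dynamic programming

The algorithm computes sets of times that can be reached within a given rounded cost. It keeps only those components that contain a point of a prescribed set.

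**Interval-DP**

*Input:* An instance of OSTP, a rational $\theta\ge0$, an integer $K$, and finite sets $H_{j,h}\subset\mathbb Q$ for $0\le j<h\le n$.

*Step 1:* For $1\le h\le n$ and $0\le k\le K$, compute

$$
P_h(k)=\{t\mid p_h(t)\le k\theta\},\qquad Q_h(k)=\{t\mid q_h(t)\le k\theta\}.
$$

Let $A_h$ be the set of finite endpoints of the components of $P_h(0),\ldots,P_h(K)$, and let $A_0=\{0\}$. Let

$$
G_h=A_h\cup\bigcup_{j<h}(A_j+H_{j,h}).
$$

*Step 2:* Let $R_0(k)=\{0\}$ for $0\le k\le K$. For $h=1,\ldots,n$ and $0\le k\le K$, compute

$$
\bigcup_{k_1+k_2+k_3=k}\bigl(R_{h-1}(k_1)+Q_h(k_2)\bigr)\cap P_h(k_3), \tag{5}
$$

and let $R_h(k)$ be the union of those components of (5) that meet $G_h$.

*Step 3:* If all $R_n(k)$ are empty, halt. Otherwise, take the least $k$ with $R_n(k)\ne\emptyset$, and output a schedule by tracing (5) backward from the smallest point of $R_n(k)$.

Each $R_h(k)$ consists of at most $|G_h|$ closed intervals. Their finite endpoints are sums of at most $n+1$ endpoints from Step 1. In Step 3 we always choose the smallest possible predecessor, so the start times are signed sums of $O(n)$ such endpoints. The running time is therefore polynomial in $L$, $K$ and the encoding lengths of $\theta$ and the sets $H_{j,h}$.

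A *plan* consists of a schedule $\boldsymbol s$ and closed intervals $I_h\ni s_h-s_{h-1}$ for $h=1,\ldots,n$. Its *cost* is

$$
B=\sum_{h=1}^n p_h(s_h)+\sum_{h=1}^n\sup_{t\in I_h}q_h(t).
$$

**Lemma 4.1.** *Suppose that some plan satisfies $B+2n\theta\le K\theta$ and*

$$
(I_{j+1}+\cdots+I_h)\cap H_{j,h}\ne\emptyset\qquad\text{for all }0\le j<h\le n. \tag{6}
$$

*Then Interval-DP outputs a schedule of cost at most $B+2n\theta$.*

**Proof.** By induction, every point of $R_h(k)$ is the last start time of a partial schedule of cost at most $k\theta$.

Let $k'_h$ and $k''_h$ be the least non-negative integers with $s_h\in P_h(k'_h)$ and $I_h\subseteq Q_h(k''_h)$, and let $K_h=\sum_{i\le h}(k'_i+k''_i)$. Then $K_n\theta\le B+2n\theta$ and $K_n\le K$. (If $\theta=0$, then $B=0$ and $K_n=0$.) It suffices to show that $R_n(K_n)\ne\emptyset$.

Let $W_h$ be the component of $P_h(k'_h)$ that contains $s_h$, and define

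$$
J_0=\{0\},\qquad J_h=(J_{h-1}+I_h)\cap W_h.
$$

Each $J_h$ is an interval containing $s_h$. We claim that it meets $G_h$.

Let $j\le h$ be the last index with $J_j\ne J_{j-1}+I_j$, or $j=0$ if there is none. (This index plays the role of a regeneration point in lot sizing [17].) If $j\ge1$, the interval $J_{j-1}+I_j$ meets $W_j$ without being contained in it, so it contains an endpoint of $W_j$. Thus, in either case, $J_j$ contains a point $a\in A_j$. If $j=h$, the claim follows. Otherwise,

$$
J_h=J_j+I_{j+1}+\cdots+I_h\supseteq a+I_{j+1}+\cdots+I_h,
$$

and the claim follows from (6).

Now assume $J_{h-1}\subseteq R_{h-1}(K_{h-1})$. Then $J_h$ is contained in (5) for $k=K_h$. Being an interval, it lies in one component, and this component is kept because $J_h$ meets $G_h$. Hence $J_h\subseteq R_h(K_h)$ for all $h$. □

The time window costs play no further role. It remains to find a cheap plan and small sets $H_{j,h}$ that satisfy (6). The plan is used only in the analysis, but the sets must be computable without knowing it.

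### 4.2. Choice of intervals

Assume that $\mathcal F$ has type at most 3, and count $0$ as a breakpoint of every curve. All needles and isolated zeros are breakpoints. Choose an integer $\Lambda\ge2$ such that, for every curve in $\mathcal F$:

- the number of breakpoints, the breakpoints themselves, and the absolute values of the slopes are at most $\Lambda$;
- distinct breakpoints are at least $1/\Lambda$ apart;
- every finite value and finite one-sided limit at a breakpoint belongs to $\{0\}\cup[1/\Lambda,\Lambda]$.

A *piece* of $\varphi$ is a closed interval between consecutive breakpoints, or from the last breakpoint to $+\infty$, in whose interior $\varphi$ is finite. Let $\ell$ be the affine function that agrees with $\varphi$ in that interior. Lower semicontinuity gives $\varphi\le\ell$ on the whole piece. Since $\ell\ge0$ on the piece, it attains its minimum there at a finite endpoint, which we call the *low end*.

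We run Interval-DP for $C=0$ and for every power of two $C$ in $[2^{-\pi(L)},2^{\pi(L)}]$, and output the best schedule found. The parameters are

$$
T=\frac{12n}{\varepsilon},\qquad \theta=\frac CT,\qquad K=2T,\qquad \eta=\frac1{\Lambda^2T},\qquad M=\frac{2\Lambda^3T}{\eta}.
$$

The sizes of the sets $H_{j,h}$ will be bounded independently of $C$. Hence, by (2), we need only analyze a run with $\mathrm{OPT}\le C\le2\,\mathrm{OPT}<+\infty$. In this run $3n\theta\le\varepsilon\,\mathrm{OPT}/2$. Consequently, if a plan satisfies

$$
B\le(1+\varepsilon/2)\,\mathrm{OPT}+n\theta, \tag{7}
$$

then $B+2n\theta\le(1+\varepsilon)\mathrm{OPT}\le K\theta$. By Lemma 4.1, it suffices to construct a plan satisfying (6) and (7).

For the moment we allow the more general costs $q(t)=c\,\varphi(t/d)$, where $c,d>0$ and $\varphi\in\mathcal F$. A closed interval is *wide* for such an arc if it has length at least $\eta d$ and contains $db$ for some breakpoint $b$ of $\varphi$.

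**Lemma 4.2.** *Let $q(t)\le C$ and $x=t/d$.*

(a) *If $c\le\Lambda C$ and $x$ is not a needle, then $t$ lies in a wide interval on which $q\le q(t)+\theta$.*

(b) *If $c>\Lambda C$, then $t$ lies in a closed interval on which $q\le q(t)$, and which either is wide or contains $dz$, where $z$ is the isolated zero of $\varphi$.*

(c) *If $x$ is a needle that is not rigid, then $t$ lies in a wide interval on which $q\le2\Lambda c$.*

**Proof.** We describe intervals of paces, which are then multiplied by $d$. If $x$ is not a needle, it lies in a piece with $\varphi(x)=\ell(x)$. Let $b$ be the low end of this piece.

(a) Take the subinterval of the piece that starts at $b$ and has length $\max\{|x-b|,\eta\}$. It exists because $\eta\le1/\Lambda$. On it $\varphi\le\varphi(x)+\Lambda\eta$, and we have $c\Lambda\eta\le\theta$.

(b) We have $\varphi(x)<1/\Lambda$. If $x$ is a needle, it is therefore a zero needle, and we take $\{x\}$. Otherwise $\ell(b)<1/\Lambda$, so $\ell(b)=\varphi(b)=0$. On the segment between $b$ and $x$ we have $\varphi\le\varphi(x)$. If $b$ is an isolated zero, take this segment. If not, $b$ is an endpoint of a piece on which $\varphi$ vanishes, and we add to the segment the part of that piece within $\eta$ of $b$.

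(c) The point $x$ is an endpoint of a piece. On the part of this piece within $\eta$ of $x$, we have $\varphi\le\Lambda+\Lambda\eta\le2\Lambda$. □

For a number $z$, define

$$
\Gamma(z)=\{z\}\cup\{z+m\eta d_i\mid m\in\mathbb Z,\ |m|\le nM+1,\ i\text{ an arc with }q_i(t)=c_i\varphi_i(t/d_i)\}.
$$

This set has $O(n^2M)$ points. We will designate some arcs of a plan as *wide*, and their intervals will always be wide in the above sense.

**Lemma 4.3.** *Let $X$ be a range. Let $\sigma$ be the maximum of $\eta d_i$ over the wide arcs $i\in X$, or $0$ if there are none. If numbers $z_i$ satisfy*

$$
\operatorname{dist}(z_i,I_i)\le M\sigma\qquad\text{for all }i\in X, \tag{8}
$$

*then $\sum_{i\in X}I_i$ meets $\Gamma(\sum_{i\in X}z_i)$. Moreover, (8) holds for arc $i$ if $z_i\in I_i$, or if $i$ is wide and $z_i\in[0,\Lambda d_i]$.*

**Proof.** Let $z=\sum_{i\in X}z_i$. The sum of the intervals is an interval of length at least $\sigma$, and it has a point within $nM\sigma$ of $z$. It therefore contains $z+m\sigma$ for an integer $m$ with $|m|\le nM+1$.

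If $i$ is wide and $z_i\in[0,\Lambda d_i]$, then $\operatorname{dist}(z_i,I_i)\le\Lambda d_i\le(\Lambda/\eta)\sigma\le M\sigma$. □

### 4.3. Fully polynomial time approximation scheme

The following theorem covers type 1, and also allows the price and the length of an arc to vary independently.

**Theorem 4.1.** *Let $\mathcal F$ have type 1. OSTP admits an FPTAS on the instances in which each $q_h$ is either unimodal or given as $c_h\varphi_h(t/d_h)$ with $\varphi_h\in\mathcal F$ and $c_h,d_h>0$.*

**Proof.** Fix an optimal schedule and let $t_h=s_h-s_{h-1}$. Then $q_h(t_h)\le C$. We choose a *center* $z_h$ and an interval $I_h\ni t_h$ for each arc as follows.

1. If $q_h$ is unimodal, let $z_h$ be its smallest minimizer, and let $I_h$ be the segment between $z_h$ and $t_h$.
2. Otherwise, if $c_h>\Lambda C$, let $z_h$ be $d_h$ times the isolated zero of $\varphi_h$, or $0$ if there is none. Take $I_h$ from Lemma 4.2(b).
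3. Otherwise, let $z_h$ be $d_h$ times the needle of $\varphi_h$, or $0$ if there is none. If $t_h/d_h$ is the needle, take $I_h=\{t_h\}$. If not, take $I_h$ from Lemma 4.2(a).

In each case $q_h\le q_h(t_h)+\theta$ on $I_h$, so (7) holds. Each arc either has $z_h\in I_h$, or is wide with $z_h\in[0,\Lambda d_h]$. By Lemma 4.3, condition (6) holds for

$$
H_{j,h}=\Gamma(z_{j+1}+\cdots+z_h).
$$

The centers depend only on the input and $C$, and these sets have size polynomial in $n/\varepsilon$. □

The instances in the NP-hardness proof of [6] have traveling time costs that are non-increasing on $[0,+\infty)$. Theorem 4.1 applies to them, so its FPTAS cannot be replaced by an exact polynomial time algorithm unless P = NP.

### 4.4. Curves with several needles

When a curve has several needles, the sum in (6) may be any one of exponentially many single points. We therefore widen the intervals of some arcs at a small cost. In the ranges that contain none of these arcs, only a few choices of needles will remain possible.

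**Theorem 4.2.** *Suppose that each $q_h$ is unimodal or is given in the form (3). There is an approximation scheme with time $2^{O(1/\varepsilon)}L^{O(1)}$ if $\mathcal F$ has type at most 2, and one with time $L^{O(1/\varepsilon)}$ if $\mathcal F$ has type at most 3.*

**Proof.** Fix an optimal schedule, with traveling times $t_h$ and paces $x_h=t_h/d_h$. Unimodal arcs receive centers and intervals as in Theorem 4.1. We call any other arc

- *long* if $d_h>\Lambda C$;
- *short* if $d_h\le\theta/(2\Lambda)$;
- *medium* otherwise.

*Long and short arcs.* Long arcs are treated as in case 2 of Theorem 4.1. For a short arc, let $z_h$ be $d_h$ times the rigid needle of $\varphi_h$, or $0$ if there is none. Take $I_h=\{t_h\}$ if $x_h$ is the rigid needle, and otherwise apply Lemma 4.2(a) or (c). In case (c), we have $q_h\le2\Lambda d_h\le\theta$ on $I_h$.

Thus every arc that is not medium has $q_h\le q_h(t_h)+\theta$ on $I_h$. It has a center independent of the schedule, and it satisfies (8) in every range containing it.

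*Medium arcs.* A medium arc whose pace is not a needle receives a wide interval from Lemma 4.2(a). We call a medium arc *loose* if its pace is a needle that is not rigid.

Let $\kappa=4\Lambda/\varepsilon$. A range $X$ is *rich* if it contains a loose arc $i$ with

$$
\kappa d_i\le\sum_{h\in X}q_h(t_h). \tag{9}
$$

A range containing a rich range is rich, and the empty range is not rich.

Starting from arc 1, repeatedly cut off the shortest rich initial range of the remaining arcs. This partitions the route into rich parts and a final part that is not rich and may be empty. In each rich part, *release* one loose arc satisfying (9), by giving it the wide interval of Lemma 4.2(c). All remaining medium arcs have a needle as their pace and receive $I_h=\{t_h\}$.

The rich parts are disjoint, so the released arcs contribute at most

$$
2\Lambda\sum_{i\text{ released}}d_i\le\frac{2\Lambda}{\kappa}\,\mathrm{OPT}=\frac\varepsilon2\,\mathrm{OPT}
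$$

to the cost of the plan. Hence (7) holds.

It remains to construct $H_{j,h}$. Let $X=(j,h]$, and let $z$ be the sum of the centers of the arcs of $X$ that are not medium.

*Case 1: $X$ contains a wide medium arc.* In the notation of Lemma 4.3, we have $\sigma\ge\eta\theta/(2\Lambda)$. Give every medium arc $i\in X$ the center $0$. Then

$$
\operatorname{dist}(0,I_i)\le\Lambda d_i\le\Lambda^2C=M\cdot\frac{\eta\theta}{2\Lambda}\le M\sigma.
$$

Hence $\sum_{i\in X}I_i$ meets $\Gamma(z)$.

*Case 2: $X$ contains no wide medium arc.* Then every medium arc of $X$ has a needle as its pace, and none is released. Give each such arc $i$ the center $t_i$. By Lemma 4.3, $\sum_{i\in X}I_i$ meets $\Gamma(z+y)$, where $y$ is the sum of these $t_i$. We show that $y$ belongs to a small computable set.

Since $X$ has no released arc, it contains no whole rich part. It therefore meets at most two parts of the partition. Let $e$ be the last arc of $X$ in the first part that it meets. A rich part ceases to be rich when its last arc is deleted. Hence neither the arcs of $X$ before $e$ nor those after $e$ form a rich range.

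Let $X'$ be either of these two ranges. If the curve of a medium arc has only one needle, the pace of that arc is determined. Let $U$ be the set of medium arcs of $X'$ whose curves have at least two needles, sorted by non-decreasing length.

If $U$ has no loose arc, all its paces are rigid needles. Otherwise, let $d^*$ be the least length of a loose arc in $U$. The arcs of $U$ shorter than $d^*$ use rigid needles. Each of the other arcs of $U$ either uses a zero needle or costs at least $d^*/\Lambda$. Since $X'$ is not rich, its total traveling time cost is less than $\kappa d^*$. Therefore fewer than

$$
r=\kappa\Lambda=4\Lambda^2/\varepsilon
$$

of these other arcs use a needle that is not a zero needle.

A curve has at most one rigid needle and at most one zero needle. The paces on $U$ are thus specified by the following data:

1. an initial segment of the sorted list, whose arcs use their rigid needles;
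2. fewer than $r$ exceptional arcs among the rest, each with a specified needle.

All arcs not covered by these data use their zero needles. There are at most

$$
N_3=(n+1)(n\Lambda+1)^r
$$

such descriptions. If $\mathcal F$ has type at most 2, no curve of an arc in $U$ has a zero needle. Then all arcs after the initial segment are exceptional, so a description is just a list of needles for the last fewer than $r$ arcs. There are at most

$$
N_2=(\Lambda+1)^r
$$

such lists.

We enumerate the arc $e$, its needle if it is medium, and a description for each of the two ranges, skipping choices that refer to a needle that does not exist. Let $Y_{j,h}$ be the set of resulting sums of traveling times of medium arcs. It contains $y$, and it is computed from the input and $C$ alone. Its size is at most $n\Lambda N_3^2$, and at most $n\Lambda N_2^2$ if $\mathcal F$ has type at most 2.

By the two cases, condition (6) holds for

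$$
H_{j,h}=\bigcup_{y'\in Y_{j,h}\cup\{0\}}\Gamma(z+y').
$$

Since $N_2=2^{O(1/\varepsilon)}$ and $N_3=L^{O(1/\varepsilon)}$, Interval-DP runs within the stated bounds. □

## 5. Conclusion

In this paper, we classified the approximability of the optimal start time problem with general time window costs, when the cost per unit length of each arc is a function of its pace taken from a fixed finite set. The classification depends only on the needles and the isolated zeros of the curves. One dynamic programming algorithm gives all the approximation schemes, and one reduction gives all the lower bounds. For types 2 and 3, the dependences on $\varepsilon$ match under ETH.

We have not optimized the polynomial factors, which are too large for direct use in local search. Two questions remain open. First, the FPTAS allows prices and lengths to vary independently, whereas Theorem 4.2 uses their proportionality, and we do not know whether types 2 and 3 retain their schemes without it. Second, our reduction gives some customers two time slots, and the classification may change if every customer has a single hard time window.
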